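# A Minimax Optimal Volume Estimator for Uniform Samples from an Unknown Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives $n$ independent points, uniform on an unknown polytope in $\mathbb R^d$ with at most $k$ facets, and must report the volume of that polytope. We determine the minimax relative error, up to factors depending only on $d$, for every $k$. For $k\ge d+2$ it is $(k/n)\ln(1+\sqrt M/k)$, where $M$ is the largest possible expected number of vertices of the convex hull of the sample. For fixed $k\ge d+2$ this is of order $(\ln\ln n)/n$. The dependence on $k$ changes at dimension four and again at dimension six. The rate is attained by a penalized enclosing polytope with a hold-out correction. In high dimension, we also determine the sample complexity at inverse polynomial accuracy, up to one logarithm.

## 1. Introduction and Summary

### 1.1 Main Model

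Fix $d\ge2$. For a convex body $K\subset\mathbb R^d$, let $|K|$ be its volume and $\mu=\mu_K$ the uniform distribution on it. The observations $X_1,\dots,X_n$ are i.i.d. with law $\mu_K$, and $K_n$ is their convex hull. Let $\mathcal P_k$ be the class of full-dimensional polytopes with at most $k$ facets. The quantity of interest is the minimax risk

$$R_n(k)=\inf_{\hat V}\ \sup_{P\in\mathcal P_k}\ \mathbf E_P\left|\frac{\hat V}{|P|}-1\right| ,$$

where $\hat V$ ranges over all estimators based on the $n$ observations.

The answer is expressed through

$$M_K(n)=n\,\mathbf E\,\mu(K\setminus K_n),\qquad M(k,n)=\sup_{P\in\mathcal P_k}M_P(n),\qquad \psi(k,M)=k\ln\left(1+\frac{\sqrt M}{k}\right).$$

By the identity of Efron (1965), $M_K(n)$ is $n/(n+1)$ times the expected number of vertices of $K_{n+1}$. In particular, $1\le M_K(n)\le n$. The function $\psi$ increases in both arguments, and

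$$\psi(k,M)\le\sqrt M,\qquad \psi(\lambda k,\lambda^2M)=\lambda\,\psi(k,M).\tag{1}$$

We show that $R_n(k)\asymp\psi(k,M(k,n))/n$ for all $k\ge d+2$, and that $R_n(d+1)\asymp1/n$.

Throughout, $N=n^{(d-1)/(d+1)}$. Constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $d$, and $n$ exceeds a constant $n_0(d)$. Lemma 2 and Theorem 7 are exceptions: they have absolute constants and no such restriction on $n$.

### 1.2 Preliminaries and Background

A *cap* of $K$ is its intersection with a closed halfspace. The *wet part* $W_K(a)$ is the union of all caps of $\mu$-measure at most $a$. Write $\omega_K(a)=\mu(W_K(a))$. We use the following known results.

- **F1** (Bárány and Larman, 1988). For every convex body, $M_K(n)\asymp n\,\omega_K(1/n)$. For a simplex $S$ and all $a>0$, $\omega_S(a)\lesssim a\ln^{d-1}(2+1/a)$.
- **F2** (Brunel, 2018, Theorem 6). For every convex body and $x\ge0$, $\mathbf P\big(n\mu(K\setminus K_n)>CN+x\big)\le Ce^{-cx}$. Hence $M_K(n)\lesssim N$ and $\mathbf P\big(\mu(K\setminus K_n)>1/2\big)\lesssim e^{-cn}$.
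- **F3** (consequences of John's theorem). A convex body $G$ contains in its interior a parallelepiped of volume at least $c|G|$. The polar of $G-G$ has volume at least $c/|G|$.
- **F4** (Bárány, Katchalski and Pach, 1982). If finitely many convex sets have an intersection of volume $v>0$, then at most $2d$ of them have an intersection of volume at most $Cv$.
- **F5** (Bronshtein and Ivanov, 1975, after affine normalization). For $r\ge d+1$, every convex body contains a polytope with at most $r$ vertices that misses at most a fraction $Cr^{-2/(d-1)}$ of its volume.
- **F6** (McMullen, 1970). A member of $\mathcal P_k$ has at most $Ck^{\lfloor d/2\rfloor}$ vertices.

For arbitrary convex bodies in fixed dimension the problem is solved. The minimax rate is $n^{-(d+3)/(2d+2)}$, by Gayraud (1997) and Baldin and Reiß (2016). This is faster than the rate $n^{-2/(d+1)}$ for learning the body in symmetric difference. In high dimension, superpolynomially many points are needed both for learning (Goyal and Rademacher, 2009) and for the volume (Eldan, 2011), which makes restricted classes such as $\mathcal P_k$ natural.

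For polytopes, two upper bounds were available. The hull-based estimator of Baldin and Reiß, analyzed in a Poisson model, has error $O(\sqrt{M_P(n)}/n)$. For a fixed polytope this is of order $(\ln n)^{(d-1)/2}/n$. Alternatively, one can learn the polytope and report the volume of the fit, with error $O(k\ln n/n)$. See Brunel (2016) for $k$ vertices; for $k$ facets this follows from the $\varepsilon$-net theorem (Blumer et al., 1989). To our knowledge, for fixed $k$ only the elementary lower bound of order $1/n$ was known. The optimal rate was thus open, as was the question of when the volume is easier to estimate than the polytope.

Several ingredients below have precedents. Correcting the volume of a fitted set with held-out points is due to Gayraud (1997). Multiplying the size of a tight uniform fit by $\exp(\text{penalty}/\text{sample size})$ appears, for intervals, in the bandit index of Cowan and Katehakis (2015); here the penalty is charged per facet. The sparse mixture argument is standard in signal detection (Baraud, 2002). The elbow of $\psi$ at $k=\sqrt M$ parallels the one for sparse linear functionals (Collier, Comminges and Tsybakov, 2017). Relations between caps and polar bodies appear in Meyer and Werner (1998), and a doubling property of $\omega_K$ appears in Bárány and Larman (1988).

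## 2. Optimal Estimation of the Volume

### 2.1 The Lower Bound and Almost Disjoint Caps

We hide volume by removing a few random caps. Disjoint caps would be convenient, but every nonempty cap of a polytope contains a vertex, so there are too few of them. The next lemma shows that caps can always be made almost disjoint on average.

**Lemma 1.** *Let $K$ be a convex body and $0<a<1$. There is a family of caps of measure $a$, and a random member $\Gamma$ of it, such that every member $\Gamma'$ satisfies*

$$\mathbf E\,\mu(\Gamma\cap\Gamma')\le \frac{Ca^2}{\omega_K(a)}.\tag{2}$$

*Moreover, for $a\le a'<1$,*

$$\omega_K(a')\lesssim (a'/a)^2\,\omega_K(a).\tag{3}$$

**Proof.** Take $|K|=1$, and let $h$ be the support function of $K$. For a unit vector $u$, choose $w(u)>0$ so that

$$\Gamma(u)=\{x\in K:\langle x,u\rangle\ge h(u)-w(u)\}$$

has volume $a$. Put $Z(a)=\int_{S^{d-1}}w(u)^{-d}\,du$.

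*Step 1.* We claim that every bounded measurable $g$ supported in $K$ satisfies

$$\int_{S^{d-1}}\Big(\int_{\Gamma(u)}g\Big)^2w(u)^{-d}\,du\lesssim\|g\|_2^2.\tag{4}$$

Let $\chi$ equal $1$ on $[-1,0]$, a polynomial of degree less than $d$ on $(0,1]$, and $0$ elsewhere. Choose the polynomial so that $\int\chi(s)s^j\,ds=0$ for $0\le j<d$. This is possible because the Gram matrix of the monomials on $[0,1]$ is invertible. The Fourier transform $\hat\chi$ is square integrable and is $O(|s|^d)$ near zero. Therefore $\int|\hat\chi(s)|^2|s|^{1-d}ds<\infty$.

Let $F_u(r)$ be the integral of $g$ over the hyperplane $\langle x,u\rangle=r$. It vanishes for $r>h(u)$, so

$$\int_{\Gamma(u)}g=\int F_u(r)\,\chi\Big(\frac{r-h(u)}{w(u)}\Big)\,dr .$$

The Fourier transform of $F_u$ at $\tau$ is $\hat g(\tau u)$. With $w=w(u)$, Parseval's identity and Cauchy–Schwarz give

$$\begin{aligned}\Big(\int_{\Gamma(u)}g\Big)^2&\lesssim\int w^2|\hat\chi(w\tau)|^2|\tau|^{1-d}d\tau\cdot\int|\hat g(\tau u)|^2|\tau|^{d-1}d\tau\\&=Cw^d\int|\hat g(\tau u)|^2|\tau|^{d-1}d\tau .\end{aligned}$$

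Divide by $w^d$ and integrate over $u$. Polar coordinates and Plancherel's theorem yield (4).

*Step 2.* Draw $u$ with density $w(u)^{-d}/Z(a)$, and let $g(x)=\mathbf P(x\in\Gamma(u))$. By Cauchy–Schwarz and (4),

$$\|g\|_2^2=\mathbf E\int_{\Gamma(u)}g\lesssim\frac{\|g\|_2}{\sqrt{Z(a)}} .$$

Also, $g$ has integral $a$ and vanishes outside $W_K(a)$. Hence

$$\frac{a^2}{\omega_K(a)}\le\|g\|_2^2\lesssim\frac1{Z(a)}.\tag{5}$$

*Step 3.* We show the converse, $Z(a)\gtrsim\omega_K(a)/a^2$. For $y\in\mathbb R^d$ define

$$\delta_y(x)=h(y)-\langle x,y\rangle,\qquad \Gamma_y=\{x\in K:\delta_y(x)\le1\},\qquad \mathcal A=\{y:a\le|\Gamma_y|\le3^da\}.$$

We have $|\Gamma_{\rho u}|\ge a$ exactly when $\rho\le1/w(u)$. So $|\mathcal A|\le Z(a)/d$.

Fix $x\in W_K(a)$, and take $u$ with $x\in\Gamma(u)$. Put $y_0=u/(2w(u))$ and $\delta=\delta_{y_0}$, so that $\Gamma(u)=K\cap\{\delta\le1/2\}$. Take $x_0\in K$ with $\delta(x_0)=0$. By convexity, for $\lambda\ge1$,

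$$K\cap\{\delta\le\lambda/2\}\subset x_0+\lambda(\Gamma(u)-x_0).\tag{6}$$

Let $z\in\frac1{10}(\Gamma(u)-\Gamma(u))^\circ$ and $y=y_0+z$. By (6), every $x'\in K$ satisfies $|\langle x'-x_0,z\rangle|\le(1+2\delta(x'))/10$. Thus

$$0.8\,\delta(x')-0.1\le\langle x_0-x',y\rangle\le1.2\,\delta(x')+0.1 .$$

It follows that $0\le h(y)-\langle x_0,y\rangle\le0.1$, and then that $0.8\,\delta-0.1\le\delta_y\le1.2\,\delta+0.2$ on $K$. Therefore

$$\Gamma(u)\subset\Gamma_y\subset K\cap\{\delta\le3/2\}.$$

So $x\in\Gamma_y$, and $y\in\mathcal A$ by (6). By F3, these $y$ fill a volume of at least $c/a$. Fubini's theorem gives

$$3^da\,|\mathcal A|\ge\int_{\mathcal A}|\Gamma_y|\,dy\gtrsim\frac{\omega_K(a)}a ,$$

as required.

*Step 4.* We now have $Z(a)\asymp\omega_K(a)/a^2$. Since $Z$ decreases in $a$, this proves (3).

For (2), keep only the caps with $\int_{\Gamma(u)}g\le2\|g\|_2^2$. By Markov's inequality they carry probability at least $1/2$. Under the conditional law, a point $x$ is covered with probability at most $2g(x)$. The left side of (2) is therefore at most $4\|g\|_2^2\lesssim a^2/\omega_K(a)$. ∎

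**Lemma 2.** *Let $\Gamma_1,\Gamma_2,\dots$ be i.i.d. random caps of $K$ of measure $a$, and let $ra\le1/2$. Let $U=\Gamma_1\cup\dots\cup\Gamma_r$, and let $U'$ be an independent copy of $U$. Suppose that*

$$(r-1)\,\mathbf E\,\mu(\Gamma_1\cap\Gamma_2)\le\frac a{10},\qquad \mathbf E\,e^{4n\mu(U\cap U')}\le1.04.\tag{7}$$

*Then for every estimator $\hat V$ there is a body $Q$, obtained by intersecting $K$ with at most $r$ halfspaces, such that*

$$\mathbf P_Q\left(\left|\frac{\hat V}{|Q|}-1\right|\ge\frac{ra}4\right)\ge\frac25 .$$

**Proof.** Take $|K|=1$. Let $Q,Q'$ be the closures of $K\setminus U$ and $K\setminus U'$. Both have volume at least $1/2$, and

$$|Q\cap Q'|=1-|U|-|U'|+|U\cap U'|\le|Q||Q'|+|U\cap U'| .$$

Let $\bar{\mathbf P}=\mathbf E\,\mu_Q^{\otimes n}$. Then

$$1+\chi^2(\bar{\mathbf P},\mu_K^{\otimes n})=\mathbf E\left(\frac{|Q\cap Q'|}{|Q||Q'|}\right)^n\le\mathbf E\,e^{4n|U\cap U'|}\le1.04 .$$

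So the total variation distance between the two laws is at most $1/10$.

Next, $0\le ra-|U|\le\sum_{i<j\le r}|\Gamma_i\cap\Gamma_j|$, and the sum has mean at most $ra/20$. Hence $\mathbf P(|U|<ra/2)\le1/10$.

If $\mathbf P_K(\hat V\le1-ra/4)\ge2/5$, then $K$ itself is the required body. Otherwise $\bar{\mathbf P}(\hat V>1-ra/4)\ge1/2$. In that case, with joint probability at least $2/5$, we have both $\hat V>1-ra/4$ and $|Q|\le1-ra/2$. Some realization of $Q$ then has the stated property. ∎

These lemmas give a lower bound at every individual body.

**Theorem 3.** *Let $K$ be any convex body and $s\ge1$ an integer. Over the bodies obtained by intersecting $K$ with at most $s$ halfspaces, every estimator has worst-case expected relative error at least $c\,\psi(s,M_K(n))/n$.*

**Proof.** Write $M=M_K(n)$, and let $A\ge4$ be a constant fixed below. If $M<A$, then $\psi(s,M)\le\sqrt A$. It then suffices to apply Lemma 2 with $r=1$ and one fixed cap of measure $1/(200n)$.

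If $M\ge A$, set

$$r=\min\big\{s,\lfloor\sqrt{M/A}\rfloor\big\},\qquad t=1+\frac15\ln\frac M{Ar^2}\ge1,\qquad a=\frac tn .$$

The inequality $1+\ln x\le x$ gives $rt\le\sqrt{M/A}\le n/2$, so $ra\le1/2$.

Draw caps as in Lemma 1. Since $\omega_K(a)\ge\omega_K(1/n)\gtrsim M/n$ by F1, the right side of (2) is at most $b=C_1at/M$.

Condition on $U'$. The variables $\mu(\Gamma_j\cap U')$ are independent, lie in $[0,a]$, and have mean at most $rb$. Their sum over $j\le r$ dominates $\mu(U\cap U')$. By convexity of the exponential, and since $te^{4t}\le e^{5t}$,

$$\mathbf E\,e^{4n\mu(U\cap U')}\le\Big(1+e^{4t}\frac{rb}a\Big)^r\le\exp\Big(\frac{C_1r^2e^{5t}}M\Big)=\exp\Big(\frac{C_1e^5}A\Big).$$

Likewise $rb/a\le C_1e^5/A$. So (7) holds for a large enough $A$, and the risk is at least $rt/(10n)$.

If $r=s$, then $rt\asymp\psi(s,M)$. Otherwise $rt\gtrsim\sqrt M\ge\psi(s,M)$. ∎

### 2.2 A Minimax Optimal Estimator

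The two errors of a fitted set $Q$ have different costs. The excess $Q\setminus P$ never receives an observation, and it biases the estimate. The missing part $P\setminus Q$ can be measured with fresh observations, so it contributes only variance. We therefore let the fit have many more than $k$ facets. Write $f(Q)$ for the number of facets of $Q$.

**Estimator $\hat V_k$.** Let $m=\lfloor n/4\rfloor$, and form three disjoint blocks of observations, of sizes $2m$, $m$ and $m$.

i) For $t=0,1,\dots,\lfloor m/k\rfloor$, let $Q_t$ minimize

$$|Q|\,e^{\,t f(Q)/m}$$

over all polytopes $Q$ containing the first block. In particular, $Q_0$ is the convex hull of that block.

ii) Let $Y_t$ count the points of the second block outside $Q_t$. Let $\hat t$ minimize $tk+\sqrt{Y_t}$.

iii) Let $\hat q$ be the fraction of the third block outside $Q_{\hat t}$, and return

$$\hat V_k=\frac{|Q_{\hat t}|}{1-\min\{\hat q,1/2\}} .$$

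In step i), only $f(Q)\le f(Q_0)$ need be considered, and the minimum exists by compactness. The problem is semialgebraic, so a minimizer can be selected measurably.

Theorem 4 below bounds the risk of $\hat V_k$ at each polytope. Theorem 5 shows that it is minimax optimal, and Theorem 6 makes the rate explicit. Theorem 7 treats growing dimension.

## 3. The Optimality Theorem and Finite Sample Bounds

**Theorem 4.** *For every $k\ge d+1$ and every $P\in\mathcal P_k$,*

$$\mathbf E_P\left|\frac{\hat V_k}{|P|}-1\right|\le C\,\frac{\psi(k,M_P(n))}n .$$

We first draw two consequences, and then give the proof.

**Theorem 5.** *For all $k\ge d+2$,*

$$R_n(k)\asymp\frac kn\,\ln\left(1+\frac{\sqrt{M(k,n)}}k\right),$$

*and $\hat V_k$ attains this rate. For simplices, $R_n(d+1)\asymp1/n$.*

**Proof.** The upper bound for $k\ge d+2$ is Theorem 4.

If $k\ge16d$, Proposition 9 in the Appendix gives $K\in\mathcal P_{\lfloor k/2\rfloor}$ with $M_K(n)\gtrsim M(k,n)$. Apply Theorem 3 to $K$ with $s=\lfloor k/2\rfloor$.

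If $d+2\le k<16d$, Proposition 8(a) gives $M(k,n)\asymp M(d+1,n)$. Apply Theorem 3 to a simplex with $s=1$.

In both cases all the bodies involved belong to $\mathcal P_k$, and (1) gives the lower bound. The last assertion is Proposition 10. ∎

**Theorem 6.** *For $k\ge d+2$, the order of $R_n(k)$ is as follows.*

| Dimension | Range of $k$ | Order of $R_n(k)$ |
|---|---|---|
| $d=2,3$ | $k\le N$ | $\dfrac kn\ln\left(1+\sqrt{\dfrac{\ln^{d-1}(2N/k)}{k}}\right)$ |
| $d=4,5$ | $k\le n^{1/(2d)}$ | $\dfrac kn\ln\ln n$ |
| $d\ge6$ | $k\le n^{1/(2d)}$ | $\dfrac kn(\ln k+\ln\ln n)$ |
| $d\ge2$ | $k\ge N$ | $n^{-(d+3)/(2d+2)}$ |

**Proof.** For the first three rows, substitute Proposition 8 into Theorem 5. If $k\ge N$, then F2 and Proposition 8(b) give $M(k,n)\asymp N$, so the rate is $\sqrt N/n$. ∎

For each fixed $k\ge d+2$, the rate is thus $(\ln\ln n)/n$, which improves both earlier upper bounds. The hull-based rate $\sqrt M/n$ is optimal exactly when $M\lesssim k^2$. This includes $d\le3$ with $k\ge\ln^{d-1}n$. For $d\ge6$ and $k\asymp n^\alpha$ with $0<\alpha<1/(2d)$, the rate $k\ln n/n$ matches the known upper bound for learning. There, estimating the volume is as hard as estimating the whole polytope.

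**Proof of Theorem 4.** Write $M=M_P(n)$ and $q_t=\mu(P\setminus Q_t)$. Note that $q_t\le q_0$, and that $\mathbf P(q_0>1/2)\lesssim e^{-cm}$ by F2. By F1 and (3), $M_P(m)\lesssim M$.

*The excess volume.* The polytope $Q_t\cap P$ contains the first block and has at most $f(Q_t)+k$ facets. Comparing it with $Q_t$ in step i) gives

$$1\le\beta_t:=\frac{|Q_t|}{(1-q_t)|P|}\le e^{tk/m}.\tag{8}$$

This holds for almost every sample.

*The missing volume.* Let $t\ge1$ and suppose that $q_0\le1/2$. Comparing $Q_t$ with $P$ gives $(1-q_t)e^{tf(Q_t)/m}\le e^{tk/m}$. Hence

$$t\,f(Q_t)\le tk+2mq_t.\tag{9}$$

Partition $P\setminus Q_t$ according to the first facet inequality of $Q_t$ that fails. This gives at most $f(Q_t)$ convex pieces, all disjoint from $Q_0$.

Let $p(x)$ be the probability that $x$ lies outside the convex hull of $m$ independent points from $\mu$. Consider a piece $G$ with $\mu(G)\ge t/(4m)$, and a parallelepiped $B\subset G$ as in F3. A point $x$ in the concentric half-size copy of $B$ splits $B$ into $2^d$ parallelepipeds with common vertex $x$. Each has volume at least $4^{-d}|B|$. Any set meeting all of them has $x$ in its convex hull. So, for a constant $c_1>0$, every such $x$ belongs to the nonrandom set

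$$D_t=\{x\in P:\ p(x)\le2^de^{-c_1t}\}.$$

It follows that $\mu(G)\le C\mu(G\cap D_t)$. Summing over the small and the large pieces, and using (9),

$$q_t\le\frac{t\,f(Q_t)}{4m}+C\mu(D_t\setminus Q_0)\le\frac{tk}{4m}+\frac{q_t}2+C\mu(D_t\setminus Q_0).$$

A point outside $Q_0$ lies outside the hulls of both halves of the first block, and these halves are independent. Therefore

$$\mathbf E\,\mu(D_t\setminus Q_0)\le\int_{D_t}p^2\,d\mu\le2^de^{-c_1t}\,\frac{M_P(m)}m .$$

Adding the contribution of the event $q_0>1/2$, we obtain

$$\mathbf E\,Y_t=m\,\mathbf E\,q_t\lesssim1+tk+e^{-c_1t}M.\tag{10}$$

This also holds for $t=0$, since $m\,\mathbf E\,q_0\le M_P(m)$.

*The choice of penalty.* Given the first block, $Y_t$ is binomial with mean $mq_t$. Chernoff's lower tail bound gives

$$\mathbf P\big(\sqrt{mq_t}-\sqrt{Y_t}>x\big)\le e^{-x^2/2},\qquad x>0 .$$

Summing over $t$ shows that $\xi=\max_t\big(\sqrt{mq_t}-\sqrt{Y_t}-t\big)_+$ has bounded expectation. For every admissible $t$,

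$$\hat tk+\sqrt{mq_{\hat t}}\le2\big(\hat tk+\sqrt{Y_{\hat t}}\big)+\xi\le2\big(tk+\sqrt{Y_t}\big)+\xi .$$

By (10) and Jensen's inequality,

$$\mathbf E\big[\hat tk+\sqrt{mq_{\hat t}}\big]\lesssim1+tk+e^{-c_1t/2}\sqrt M.\tag{11}$$

*The final estimate.* By (8),

$$\frac{\hat V_k}{|P|}=\beta_{\hat t}\,\frac{1-q_{\hat t}}{1-\min\{\hat q,1/2\}}\le2e .$$

When $q_0\le1/2$, this ratio differs from $1$ by at most $2\hat tk/m+2e|\hat q-q_{\hat t}|$. Given the first two blocks, $|\hat q-q_{\hat t}|$ has mean at most $\sqrt{q_{\hat t}/m}$. So the risk is at most $C/m$ times the right side of (11).

If $\sqrt M\le k$, take $t=0$. Otherwise take $t=\lceil(2/c_1)\ln(\sqrt M/k)\rceil$. This is admissible for $n\ge n_0(d)$, because $tk\lesssim\sqrt M\le\sqrt n$. In both cases the right side of (11) is $O(\psi(k,M))$. ∎

So far the dependence on $d$ has been absorbed into constants. Lemma 2 also applies when $d$ grows, at sample sizes polynomial in $d$ and $k$. Let $n^*(d,k,\varepsilon)$ be the least sample size with which some estimator achieves relative error at most $\varepsilon$, with probability at least $2/3$, on every $P\in\mathcal P_k$.

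**Theorem 7.** *There are absolute constants $c,C>0$ such that, if $3d\le k\le e^{cd}$ and $0<\varepsilon\le k^{-C}$, then*

$$c\,\frac{dk}\varepsilon\le n^*(d,k,\varepsilon)\le C\,\frac{dk}\varepsilon\ln\frac k\varepsilon .$$

**Proof.** The upper bound is the standard one. By the $\varepsilon$-net theorem, that many points meet every open halfspace of measure greater than $\varepsilon/k$, with probability at least $2/3$. The least volume of a member of $\mathcal P_k$ containing the sample then lies between $(1-\varepsilon)|P|$ and $|P|$.

For the lower bound, let $K=[-1,1]^d$, $r=k-2d\ge k/3$ and $a=5\varepsilon/r$. Write $S_j$ for a sum of $j$ independent uniform variables on $[-1,1]$. Choose $T\in(0,d)$ with $\mathbf P(S_d>T)=a$. By the Gilbert–Varshamov bound, there is $\Theta\subset\{-1,1\}^d$ with at least $e^{d/8}$ elements and pairwise Hamming distances at least $d/4$. Each cap $\Gamma_\theta=\{x\in K:\langle\theta,x\rangle\ge T\}$ has measure $a$.

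Two distinct elements of $\Theta$ agree in $j\le3d/4$ coordinates. Adding their two inequalities shows that

$$\mu(\Gamma_\theta\cap\Gamma_{\theta'})\le\rho:=\mathbf P(S_j>T)\le e^{-T^2/(2d)},$$

where the last step is Hoeffding's inequality. We compare $\rho$ with $a$, and may assume $\rho>0$.

First, for absolute constants $c_0,C_0$,

$$\mathbf P(S_l>x)\ge c_0e^{-C_0x^2/l},\qquad 0<x\le l/6.\tag{12}$$

To see this, split the sum into $J=\lceil32x^2/l\rceil\le l$ blocks of size at least $l/(2J)$. By symmetry and the Paley–Zygmund inequality, each block sum exceeds $\frac14\sqrt{l/(2J)}$ with probability bounded below. If all of them do, then $S_l>x$.

Second, the tail function of $S_j$ is log-concave and equals $1/2$ at zero. So $\mathbf P(S_j>(1-\eta)T)\ge\rho^{1-\eta}/2$ for $0<\eta<1$.

Take $\eta=\min\{1/24,\,1/(16C_0)\}$, and apply (12) with $l=d-j\ge d/4$ and $x=\eta T$. Then

$$a\ge\mathbf P\big(S_j>(1-\eta)T\big)\,\mathbf P(S_{d-j}>\eta T)\ge\frac{c_0}2\,\rho^{1-\eta+8C_0\eta^2}\ge\frac{c_0}2\,\rho^{1-\eta/2}.$$

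Distinct caps therefore overlap in measure at most $b=C_2a^{1+\eta/2}$, with $C_2$ absolute.

Draw the caps in Lemma 2 uniformly from this family, and let $n\le d/(64a)$. We have $\mathbf E\,\mu(\Gamma_1\cap\Gamma_2)\le b+ae^{-d/8}$. Also, $\mu(\Gamma_i\cap U')\le rb$ unless $\Gamma_i$ is one of the caps forming $U'$. Given $U'$, that exception has probability at most $re^{-d/8}$. Hence

$$\mathbf E\,e^{4n\mu(U\cap U')}\le e^{4nr^2b}\big(1+re^{-d/8}e^{4na}\big)^r\le\exp\big(C_2k^3a^{\eta/2}+k^2e^{-d/16}\big).$$

For small enough $c$ and large enough $C$, both conditions in (7) hold. On some member of $\mathcal P_k$, the relative error is then at least $5\varepsilon/4$ with probability at least $2/5$. Thus $n^*>d/(64a)\ge dk/(960\varepsilon)$. ∎

**Remark.** For $d\ge4$ and $n^{1/(2d)}<k<N$, Theorem 5 identifies the rate and an optimal estimator, but we have no closed form for $M(k,n)$. Theorem 7 leaves a logarithmic gap and does not cover constant $\varepsilon$. All the results concern sample size, and no claim is made about running time.

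## Appendix: Additional Proofs

**Proposition 8.** *Let $k\ge d+1$.*

*(a) $M(k,n)\lesssim k^{\lfloor d/2\rfloor}\ln^{d-1}n$. The reverse inequality holds if $k\le n^{1/(2d)}$.*

*(b) If $k\le N$, then $M(k,n)\gtrsim k\ln^{d-1}(2N/k)$. The reverse inequality holds if also $d\le3$.*

**Proof.** We start with two general estimates. Suppose $P$ is a union of simplices $S$. Since $S\cap W_P(1/n)\subset W_S\big(1/(n\mu(S))\big)$, F1 gives

$$M_P(n)\lesssim\sum_S\ln^{d-1}\big(2+n\mu(S)\big).\tag{13}$$

Call a simplex $S\subset P$ a *corner* if $P$ lies in the cone generated by $S$ at one of its vertices. Choose affine coordinates in which this cone is $\mathbb R^d_+$ and $S=\{x\ge0:\sum x_i\le d\}$. A point $x\in(0,1]^d$ belongs to the cap $P\cap\{z:\sum z_i/x_i\le d\}$, whose measure is at most $\mu(S)\prod x_i$. For $\sigma<1$, the set $\{x\in(0,1]^d:\prod x_i\le\sigma\}$ has volume at least $\sigma\ln^{d-1}(1/\sigma)/(d-1)!$. So if $P$ has $J$ disjoint corners, each of measure at least $v\ge2/n$, F1 gives

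$$M_P(n)\gtrsim J\ln^{d-1}(nv).\tag{14}$$

Applied to a simplex, (14) proves both lower bounds for bounded $k$. In proving them, we may therefore assume that $k$ exceeds a large constant.

*Part (a).* The quantity $M_P(n)=n\,\mathbf P(X_{n+1}\notin\operatorname{conv}(X_1,\dots,X_n))$ is continuous in $P$. For the upper bound we may thus perturb the facets and take $P$ simple. Its barycentric subdivision has $d!$ simplices per vertex, so F6 and (13) apply.

For the lower bound, let $p=\lfloor d/2\rfloor$ and $j=\lfloor(k-2)/p\rfloor$. Take the product of $p$ regular $j$-gons, together with a segment if $d$ is odd. It has at most $k$ facets and at least $j^p$ vertices. Each vertex spans a corner with the points one third of the way along its edges. These corners are disjoint and have measure $v\gtrsim j^{-3p}\ge n^{-3/4}$. Apply (14).

*Part (b), lower bound.* Let $\gamma$ be the support function of a regular simplex inscribed in the unit sphere of $\mathbb R^{d-1}$. It is a maximum of $d$ linear functions, and $\|z\|/d\le\gamma(z)\le\|z\|$. For $y\in\{1,\dots,q\}^{d-1}$, put

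$$\ell_y(z)=\|z\|^2-\|z-y\|^2,\qquad \phi_y(z)=\ell_y(z)+\tfrac14\gamma(z-y).$$

The function $\ell_y$ is affine, and the epigraph of $\phi_y$ is a simplicial cone. Let

$$P=\big\{(z,h):\ z\in[0,q+1]^{d-1},\ \max_y\phi_y(z)\le h\le d(q+1)^2\big\}.$$

This polytope has at most $3dq^{d-1}$ facets and volume $O(q^{d+1})$.

If $\|z-y\|\le1/4$, then $\phi_y(z)\ge\|z\|^2-1/16$, while $\phi_{y'}(z)\le\|z\|^2-3/8$ for every $y'\ne y$. The simplex $\{\phi_y(z)\le h\le\ell_y(z)+1/(16d)\}$ lies over this ball, so it is a corner of $P$. Its volume depends only on $d$. We obtain $q^{d-1}$ disjoint corners of measure $v\gtrsim q^{-(d+1)}$.

Take $q=\lfloor ck^{1/(d-1)}\rfloor$ with $c$ small. Then $P\in\mathcal P_k$ and $nv\ge2N/k$, and (14) applies.

*Part (b), upper bound.* For $d\le3$, Euler's formula shows that $P$ has at most $2k$ vertices. We remove them one at a time; compare Reisner, Schütt and Werner (2001). Let $P_j$ be the current polytope, with $j$ vertices, where $j$ exceeds a large constant.

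By F5 and Carathéodory's theorem, some set $E$ of at most $j/4$ vertices satisfies

$$|P_j\setminus\operatorname{conv}E|\lesssim j^{-2/(d-1)}|P_j| .$$

The average vertex degree is less than $6$. So at least $j/4$ vertices lie outside $E$ and have degree at most $11$. For such a vertex $x$, let $L_x$ be the part of $P_j$ outside the hull of the other vertices. Then $L_x\subset P_j\setminus\operatorname{conv}E$. By Carathéodory's theorem, no point belongs to more than $d+1$ of the sets $L_x$. Hence one of them has $|L_x|\lesssim j^{-(d+1)/(d-1)}|P_j|$. Remove that vertex to obtain $P_{j-1}$, which is still full-dimensional.

The closure of $L_x$ is the union of the pyramids with apex $x$ over those facets of $P_{j-1}$ whose inequalities $x$ violates. Every vertex $x'$ of such a facet is adjacent to $x$ in $P_j$. Indeed, let $\ell\ge0$ be the facet inequality, and let $\ell'$ be affine, nonnegative on $P_j$, and zero there only at $x'$. For a suitable $\lambda>0$, the function $\ell+\lambda\ell'$ vanishes at $x$ and $x'$ and is positive at all other vertices. So the closure of $L_x$ is a union of boundedly many simplices.

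The polytope left at the end is also a union of boundedly many simplices. By (13),

$$M_P(n)\lesssim\sum_{j=1}^{2k}\ln^{d-1}\Big(2+\frac Nj\Big)\lesssim\sum_{j=1}^{2k}\Big(\ln\frac{2N}k+\ln\frac{2k}j\Big)^{d-1}\lesssim k\ln^{d-1}\frac{2N}k .\qquad∎$$

**Proposition 9.** *If $k\ge16d$, then $M(k,n)\lesssim M(\lfloor k/2\rfloor,n)$.*

**Proof.** Let $P\in\mathcal P_k$ have volume one. By F4, we can fix at most $2d$ of its facet halfspaces whose intersection has volume at most $C$. Divide all the facet halfspaces into $16d$ groups of size at most $k/(8d)$. For each choice $I$ of $2d$ groups, let $P_I$ be the intersection of the fixed halfspaces with those in the chosen groups. Then $P\subset P_I$, $|P_I|\le C$, and $P_I$ has at most $k/4+2d\le k/2$ facets.

A point $x\in W_P(1/n)$ lies in a halfspace $H$ with $|P\cap H|=1/n$. Apply F4 to $H$ together with the facet halfspaces of $P$. This gives an $I$ with $|P_I\cap H|\le C/n$, so $x\in W_{P_I}(C/n)$.

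There are only $\binom{16d}{2d}$ choices of $I$. One of them therefore has $\omega_{P_I}(C/n)\gtrsim\omega_P(1/n)$. By (3) and F1, $M_{P_I}(n)\gtrsim M_P(n)$. ∎

**Proposition 10.** $R_n(d+1)\asymp1/n$.

**Proof.** For the lower bound, cut a simplex by a hyperplane through $d-1$ of its vertices, removing measure $1/(200n)$. What remains is a simplex, and Lemma 2 applies with $r=1$.

The upper bound is a quantitative form of a familiar identifiability argument (Fu et al., 2015). Put $D=d+1$. By affine invariance, take $P=\{x\in\mathbb R_+^D:\sum x_i=1\}$. For $\tau$ below a small constant, each set

$$\{x\in P:\ x_i\le\tau,\ x_j\ge1-1/(8D)\},\qquad i\ne j,$$

has measure at least $c\tau$. The sample meets all of these sets with probability at least $1-D^2e^{-cn\tau}$.

On this event, every $b\in\mathbb R^D$ with $\langle b,\cdot\rangle\ge0$ on the sample satisfies

$$\sum_l b_l\ge(1-4D\tau)\|b\|_2.\tag{15}$$

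This is clear if $b\ge0$. Otherwise, let $b_i=\alpha\ge0$ be the largest entry and $b_j=-\beta<0$ the smallest. Let $\sigma$ be the sum of the positive entries other than $b_i$. The sample point for the pair $(i,j)$ gives $\beta/2\le\alpha\tau+\sigma/(8D)$. Also,

$$\|b\|_2\le\sqrt{\alpha^2+\alpha\sigma}+D\beta\le\alpha+\frac\sigma2+D\beta,\qquad \sum_lb_l\ge\alpha+\sigma-D\beta .$$

So $\sum_lb_l-\|b\|_2\ge\sigma/2-2D\beta\ge-4D\alpha\tau$, which proves (15).

Let $Q$ be any simplex containing the sample, and let $B$ be the matrix giving barycentric coordinates with respect to $Q$. Its rows satisfy (15), and its entries sum to $D$. Hadamard's inequality and the arithmetic–geometric mean inequality give

$$|P|/|Q|=|\det B|\le(1-4D\tau)^{-D}.$$

The least volume of an enclosing simplex is thus at least $(1-4D^2\tau)|P|$ on this event, and it never exceeds $|P|$. Integrating over $\tau$ bounds its risk by $C/n$. ∎
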